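\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Approximation Factors for Feature-Based Evaluation\\ of Spectral Mini-Batch Markov Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the error of a linear feature model must be amplified when a Markov risk measure of a finite ergodic chain, with discount factor $\alpha$, is learned by simulation. The transition risk is a mini-batch mapping given by weighted order statistics of $N$ successors. Its distortion function has degree $d\le N$, and its spectrum has second moment $K>1$. Consider all methods that see features and costs and draw at most $M$ successors of each simulated state, where $N\le M<2d$. The best worst-case ratio of the limiting error to the approximation error, in the stationary $L^2$ norm, equals $\sqrt{1+\alpha^2(K-1)/(1-\alpha)^2}$ for $\alpha<1/K$, equals $1/\sqrt{1-\alpha^2K}$ for $1/K\le\alpha<1/\sqrt K$, and is infinite otherwise. The one-step least-squares scheme of Ruszczy\'nski and Yang is exactly optimal in the middle range. In the first range, a multi-step scheme is optimal and strictly better. No larger fixed $M$ reduces the ratio by more than a factor of two, and none reduces it at all if the statistical error after $T$ samples must be uniformly $o(T^{-1/4})$.
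\end{abstract}

\section{Introduction}

Let a Markov decision process with a finite, but possibly huge, state space $\Xc$ be run under a fixed stationary policy. The resulting chain has a transition matrix $P$ with rows $P_i$, and a visit to state $i$ costs $c(i)$. If the costs are discounted by $\alpha\in(0,1)$ and evaluated by a Markov risk measure \cite{Ru10}, the value function is the unique solution of
\begin{equation}\label{bellman}
v(i)=c(i)+\alpha\,\sigma_i(v),\qquad i\in\Xc,
\end{equation}
where $\sigma_i(v)$ is the risk of $v(j)$ for $j\sim P_i$.

Ruszczy\'nski and Yang \cite{RY23} take for $\sigma_i$ a \emph{mini-batch mapping}, which can be estimated without bias from $N$ successors of $i$; see also \cite{DR23}. They approximate $v$ by a linear function $\varPhi\theta$ of state features and fit $\theta$ by least squares along simulated episodes. Their convergence theorem requires $\alpha\sqrt{1+\varkappa}<1$, where $\varkappa$ bounds the relative distortion of the transition probabilities. It concerns the solution of a projected equation and does not compare this solution with $v$. In their experiments, risk aversion appears to compensate for inaccurate features.

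We ask how far this method can be improved. Suppose the chain is ergodic and the features can approximate $v$ with error $\eps$ in the stationary $L^2$ norm. What is the smallest factor $\varGamma$ for which some method, given unlimited simulation time, always achieves the error $\varGamma\eps$? For the expected value the answer is $1$, because one can regress the observed discounted costs on the features. A nested risk measure offers no such observable targets.

We treat mini-batch mappings given by weighted order statistics. The answer depends on one number $K>1$, the second moment of the spectrum of the mapping. Define
\begin{equation}\label{gamma}
\varGamma_*=
\begin{cases}
\sqrt{1+\dfrac{\alpha^2(K-1)}{(1-\alpha)^2}}, & \text{if } \alpha<1/K,\\[3mm]
\dfrac{1}{\sqrt{1-\alpha^2K}}, & \text{if } 1/K\le\alpha<1/\sqrt K,\\[3mm]
\infty, & \text{if } \alpha\ge 1/\sqrt K.
\end{cases}
\end{equation}
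We prove that $\varGamma_*$ is the optimal factor among all feature-based methods that draw at most $M$ successors of each simulated state, provided that $N\le M<2d$. Here $d$ is the degree of the distortion function. For the batch maximum used in \cite{RY23} we have $d=N$, so the simulation scheme of that paper is covered. The lower bound also covers adaptive choice of successors and lookahead trees of any depth. For every larger $M$, the optimal factor lies between $\varGamma_*/2$ and $\varGamma_*$.

Projected equations for robust and risk-averse models were studied in \cite{TMX14,KR21}, under conditions similar to that of \cite{RY23}. The survey \cite{WC22} lists the size of the feature-induced error in the method of \cite{KR21} as an open question. More recently, mini-batch mappings have been combined with $Q$-learning for a structured class of problems \cite{RZ26} and with deep networks \cite{PR26}. We know of no earlier lower bound on the approximation factor for these mappings.

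The closest results concern the expected value. A projected contraction with modulus $\kappa$ has the factor $(1-\kappa^2)^{-1/2}$; see \cite{TVR97,YB10}. Mou, Pananjady, and Wainwright \cite{MPW23} show that factors of this order are unavoidable if only isolated transitions of a large chain are observed. Amortila, Jiang, and Szepesv\'ari \cite{AJS23} find the optimal factors, up to constants, for off-policy transitions. Both obstacles disappear when whole on-policy trajectories are available. Ours persists, and we obtain its exact constant. From \cite{AJS23} we borrow the plan of comparing two indistinguishable models, one of which has exact features. From \cite{MPW23} we borrow the use of the birthday bound to hide state identities. Moment matching is a classical tool for lower bounds \cite{LNS99}. The new ingredients are the chains that attain \eqref{gamma} and a matching of moments on level curves of the risk.

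Section \ref{s:setup} defines the problem and states the main theorem. In section \ref{s:upper}, we analyze a multi-step least-squares method that attains $\varGamma_*$. Section \ref{s:lower} contains the lower bounds, and section \ref{s:example} specializes the results to batches of size two.

\section{Mini-Batch Mappings and Approximation Factors}
\label{s:setup}

Fix $N\ge2$ and weights $0\le w_1\le\dots\le w_N$, which sum to one and are not all equal. For $x\in\Rb^N$ with ordered components $x_{(1)}\le\dots\le x_{(N)}$, let $\varPsi(x)=\sum_m w_mx_{(m)}$. This function is convex, monotone, positively homogeneous, and translation equivariant. In particular,
\begin{equation}\label{psi-lip}
|\varPsi(x)-\varPsi(x')|\le\max_m|x_m-x'_m|.
\end{equation}
For a random variable $X$ with finitely many values and independent copies $X^1,\dots,X^N$, put
\[
\rho(X)=\Eb\,\varPsi(X^1,\dots,X^N).
\]
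The transition risk mapping is $\sigma_i(u)=\rho(u(j))$, with $j\sim P_i$. This class contains the mini-batch worst-case and Average Value at Risk mappings of \cite{RY23}, and their mixtures with the mean. In general, it does not contain the mini-batch mean--semideviation.

The densities of uniform order statistics give the spectral representation
\begin{equation}\label{spectral}
\rho(X)=\int_0^1\phi(s)F_X^{-1}(s)\,ds,\qquad
\phi(s)=N\sum_{m=1}^N w_m\binom{N-1}{m-1}s^{m-1}(1-s)^{N-m}.
\end{equation}
The spectrum $\phi$ is nondecreasing, nonconstant, and positive on $(0,1]$, and its integral is one. We define
\[
K=\int_0^1\phi(s)^2\,ds>1,\qquad g(p)=\int_{1-p}^1\phi(s)\,ds,\qquad d=\deg g\in\{2,\dots,N\}.
\]
The polynomial $g$ is the distortion function. If $\varPsi$ mixes the batch mean and the batch maximum with weights $1-\lambda$ and $\lambda\in(0,1]$, then $\phi(s)=1-\lambda+\lambda Ns^{N-1}$, and
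\begin{equation}\label{K-max}
d=N,\qquad K=1+\lambda^2\,\frac{(N-1)^2}{2N-1}.
\end{equation}

The variance bound below is the classical estimate of an expected maximum \cite{Gu54,HD54}, written for a general spectrum.

\begin{lemma}\label{l:basic}
\textup{(i)} We have $\rho(X)\ge\Eb X$, $\;|\rho(X)-\rho(X')|\le N\,\Eb|X-X'|$, and
\[
\big|\rho(X)-\rho(X')-\Eb(X-X')\big|\le\sqrt{(K-1)\Var(X-X')}.
\]
\textup{(ii)} There are finitely valued random variables $Z\ge0$ with $\Eb Z=1$ and $\rho(Z)=\Eb Z^2=k$, where $k\in(1,K]$ is arbitrarily close to $K$.
\end{lemma}
\begin{proof}
The first inequality holds because the weights are nondecreasing, and the second follows from \eqref{psi-lip}. By \eqref{spectral} and the Cauchy--Schwarz inequality,
\[
\rho(X)-\Eb X=\int_0^1(\phi-1)(F_X^{-1}-\Eb X)\,ds\le\sqrt{(K-1)\Var X}.
\]
Together with $-\rho(X'-X)\le\rho(X)-\rho(X')\le\rho(X-X')$, this proves (i).

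For (ii), split $[0,1]$ into $n$ equal intervals, and let $F_Z^{-1}$ be the average of $\phi$ on each of them. Then $\Eb Z=1$ and $\rho(Z)=\Eb Z^2\le K$, and $\Eb Z^2\to K$ as $n\to\infty$.
\end{proof}

A \emph{model} consists of an irreducible aperiodic matrix $P$ on a finite set $\Xc$, a cost vector $c$, and a feature matrix $\varPhi$ with rows $\varPhi_i$ and linearly independent columns. We write $q$ for the stationary distribution, $\|u\|^2=\sum_iq_iu(i)^2$, and $\varPi$ for the orthogonal projection on the range of $\varPhi$ in this norm. The \emph{approximation error} is $\eps=\|v-\varPi v\|$.

Fix $M\ge N$. The simulator provides independent infinite $M$-ary trees of states. Each root has distribution $q$, and the children of a node with state $i$ are drawn independently from $P_i$. Inspecting a node reveals its feature vector and cost. A \emph{method} with budget $T$ inspects at most $T$ nodes, each after its parent; it may choose them adaptively and at random. It returns an estimate $\hat v_T(i)=f(\varPhi_i)$, where $f$ need not be linear. An episode in the sense of \cite{RY23}, started from $q$, is one branch of an $N$-ary tree together with the siblings of its nodes.

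A method \emph{has factor} $\varGamma<\infty$ if, for every model and every $\eta>0$,
\[
\lim_{T\to\infty}\Pb\big\{\|\hat v_T-v\|\le\varGamma\eps+\eta\big\}=1.
\]
Let $\varGamma_M$ be the infimum of the factors of all methods, with $\inf\emptyset=\infty$.

\begin{theorem}\label{t:main}
\textup{(i)} If $N\le M<2d$, then $\varGamma_M=\varGamma_*$.

\noindent\textup{(ii)} For every $M\ge N$ we have $\frac12\sqrt{3+\varGamma_*^2}\le\varGamma_M\le\varGamma_*$. In particular, $\varGamma_M$ is finite if and only if $\alpha^2K<1$.

\noindent The lower bounds hold already for models with two features and costs in $\{0,1,2\}$.
\end{theorem}

The next two sections prove this theorem. A finite-sample lower bound, in which the method also sees the states themselves, is given in Theorem \ref{t:finite}.

\section{Multi-Step Policy Evaluation}
\label{s:upper}

\subsection{The Projected Equation}

For $\beta\in[0,1)$, consider the operator and the number
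\[
D_\beta(u)=\varPi(I-\beta P)^{-1}\big(c+\alpha\sigma(u)-\beta Pu\big),\qquad
\kappa(\beta)=\frac{\sqrt{(\alpha-\beta)^2+\alpha^2(K-1)}}{1-\beta}.
\]
The operator $D_0$ is the one iterated in \cite{RY23}. For $0<\beta\le\alpha$, the equation $u=D_\beta(u)$ is equivalent to the projected multi-step equation of \cite{KR21}. We need a sharp modulus for $D_\beta$ and the right choice of $\beta$, which is
\[
\beta_*=\max\Big\{0,\ \frac{\alpha(1-\alpha K)}{1-\alpha}\Big\}.
\]

\begin{theorem}\label{t:upper}
The operator $D_\beta$ is Lipschitz continuous with modulus $\kappa(\beta)$. If $\kappa(\beta)<1$, its unique fixed point $\tilde v_\beta$ satisfies
\begin{equation}\label{upper}
\|\tilde v_\beta-v\|\le\frac{\eps}{\sqrt{1-\kappa(\beta)^2}}.
\end{equation}
If $\alpha^2K<1$, then $\kappa(\beta_*)<1$ and $(1-\kappa(\beta_*)^2)^{-1/2}=\varGamma_*$.
\end{theorem}
\begin{proof}
Let $x=u-u'$, and let $s_i^2$ be the variance of $x$ under $P_i$. By Lemma \ref{l:basic} and the Cauchy--Schwarz inequality in $\Rb^2$,
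\[
\big|\alpha\sigma_i(u)-\alpha\sigma_i(u')-\beta P_ix\big|
\le|\alpha-\beta|\,|P_ix|+\alpha\sqrt{K-1}\,s_i
\le(1-\beta)\kappa(\beta)\sqrt{P_i(x^2)}.
\]
We square this inequality, average it over $q$, and use $qP=q$. The Lipschitz estimate follows, because $\|(I-\beta P)^{-1}\|\le1/(1-\beta)$ and $\|\varPi\|\le1$.

By \eqref{bellman}, $D_\beta(v)=\varPi v$. The usual Pythagorean argument now gives \eqref{upper}:
\[
\|\tilde v_\beta-v\|^2=\|D_\beta(\tilde v_\beta)-D_\beta(v)\|^2+\eps^2\le\kappa(\beta)^2\|\tilde v_\beta-v\|^2+\eps^2.
\]

If $\alpha K\ge1$, then $\beta_*=0$ and $\kappa(0)^2=\alpha^2K$. Otherwise, $\alpha^2(K-1)=(1-\alpha)(\alpha-\beta_*)$. Hence $\kappa(\beta_*)^2=(\alpha-\beta_*)/(1-\beta_*)<1$, and
\[
\frac1{1-\kappa(\beta_*)^2}=1+\frac{\alpha-\beta_*}{1-\alpha}=\varGamma_*^2.\qedhere
\]
\end{proof}

For $\alpha<1/K$, the one-step scheme is in fact worse.

\begin{lemma}\label{l:one-step}
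If $\alpha<1/K$, the supremum of $\|\tilde v_0-v\|/\eps$ over all models with $\eps>0$ is
\[
\frac1{\sqrt{1-\alpha^2K}}=\frac{\varGamma_*}{\sqrt{1-\beta_*^2}}>\varGamma_*.
\]
\end{lemma}
\begin{proof}
The identity follows from $(1-\alpha^2K)(1-2\alpha+\alpha^2K)=(1-\alpha)^2-\alpha^2(1-\alpha K)^2$. The upper bound is \eqref{upper}.

Take $Z$ from Lemma \ref{l:basic}, and let $p=\alpha k<1$. A state is a triple $(x,y,z)$. Its successor is $(y,y',z')$, where $y'$ is Bernoulli with mean $p$ and $z'$ is an independent copy of $Z$. The only feature is $y$, and the cost is $xz/p-y$. The function $v=xz/p$ solves \eqref{bellman}, because $\alpha\sigma(v)=\alpha yk/p=y$.

Under $q$ the three coordinates are independent, so $\varPi v=y$ and $\varPi c=0$. Therefore $\tilde v_0=0$. Since $\|v\|^2=1/\alpha$ and $\eps^2=1/\alpha-\alpha k$, the ratio is $(1-\alpha^2k)^{-1/2}$. Let $k\to K$.
\end{proof}

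\subsection{Least-Squares Implementation}

The operator $D_\beta$ can be estimated from episodes of the same kind as in \cite{RY23}. Only the regression targets change, as in the risk-neutral method of \cite{NB03}.

Given the current estimate $u$, we simulate a new episode $s_0,\dots,s_H$, with $s_0\sim q$. At $s_t$ we draw successors $j_t^1,\dots,j_t^N$ and set $s_{t+1}=j_t^1$. We compute
\[
r_t=c(s_t)+\alpha\varPsi\big(u(j_t^1),\dots,u(j_t^N)\big)-\beta u(s_{t+1}),\qquad
Y_t=\sum_{l=0}^{H-1-t}\beta^lr_{t+l}.
\]
The next estimate is $\varPhi\theta$, where $\theta$ minimizes $\sum_{t<H}(\varPhi_{s_t}\theta-Y_t)^2$. Starting from $u^0=0$, we obtain estimates $u^1,u^2,\dots$.

Let $\varSigma=\sum_iq_i\varPhi_i^\top\varPhi_i$, and let $B$ be a number such that
\begin{equation}\label{B}
\max_i|c(i)|\le B,\qquad \max_i\varPhi_i\varSigma^{-1}\varPhi_i^\top\le B,\qquad
\sum_{l\ge0}\max_i\|(P^l)_i-q\|_1\le B.
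\end{equation}
Every model satisfies \eqref{B} with some $B$.

\begin{theorem}\label{t:sample}
Suppose $\kappa=\kappa(\beta)<1$. There is a constant $C$, depending only on $B$, $\beta$, and $\kappa$, with the following property. If $\delta\in(0,1)$, $L\ge1$, and $H\ge CL/\delta$, then with probability at least $1-\delta$,
\[
\|u^L-\tilde v_\beta\|\le C\Big(\kappa^L+\sqrt{L/(\delta H)}\Big).
\]
\end{theorem}
\begin{proof}
The value of $C$ may change from line to line. After a change of basis we may assume that $\varSigma=I$. Then $\varphi_t=\varPhi_{s_t}^\top$ satisfies $|\varphi_t|^2\le B$, and $\|u\|_\infty\le\sqrt B\|u\|$ on the range of $\varPhi$.

Consider one iteration, conditionally on $u$, and put $U=1+\|u\|$. The coefficient vector of $D_\beta(u)$ is $m=\sum_l\beta^lm_l$, where $m_l=\Eb[\varphi_0r_l]$. Its empirical counterpart is
\[
\hat m=\frac1H\sum_{t<H}\varphi_tY_t=\sum_{l\ge0}\beta^l\hat m_l,\qquad \hat m_l=\frac1H\sum_{0\le t<H-l}\varphi_tr_{t+l}.
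\]
Each term $\varphi_tr_{t+l}$ is bounded by $CU$. By the Markov property, the covariance of two such terms at a lag $n>l$ is at most $CU^2\max_i\|(P^{n-l-1})_i-q\|_1$. The bias of $\hat m_l$ is at most $CU\min(1,l/H)$. Thus $\Eb|\hat m_l-m_l|^2\le CU^2(l+1)/H$, and Minkowski's inequality gives $\Eb|\hat m-m|^2\le CU^2/H$. In the same way, $\hat\varSigma=\frac1H\sum_{t<H}\varphi_t\varphi_t^\top$ satisfies $\Eb\|\hat\varSigma-I\|_F^2\le C/H$.

The new coefficient vector is $\hat\varSigma^{-1}\hat m$, and $|m|\le CU$. By Chebyshev's inequality and a union bound, with probability at least $1-\delta$,
\[
\|u^{\ell+1}-D_\beta(u^\ell)\|\le\eta\,(1+\|u^\ell\|)\quad\text{for all }\ell<L,\qquad \eta=C\sqrt{L/(\delta H)}.
\]
The assumption on $H$ ensures that $\eta\le(1-\kappa)/2$. Since $\|\tilde v_\beta\|\le C$, the iterates then remain bounded by a constant. Consequently, $\|u^{\ell+1}-\tilde v_\beta\|\le\kappa\|u^\ell-\tilde v_\beta\|+C\eta$, and the assertion follows.
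\end{proof}

Suppose $\alpha^2K<1$, and take $\beta=\beta_*$, $L=\lceil\ln T/\ln(1/\kappa)\rceil$, and $H=\lfloor T/(L(N+1))\rfloor$. At any fixed confidence level we obtain
\begin{equation}\label{oracle}
\|\hat v_T-v\|\le\varGamma_*\eps+O\big(T^{-1/2}\ln T\big),
\end{equation}
uniformly over the models satisfying \eqref{B}, regardless of the number of states. This proves that $\varGamma_M\le\varGamma_*$ for all $M\ge N$.

\section{Lower Bounds}
\label{s:lower}

We first build chains in which costs with mean zero generate a large risk premium. We then encode these costs in the probabilities of rare shocks, where the simulation cannot detect them.

\subsection{Systems with Hidden Costs}

Let $Q$ be an irreducible aperiodic matrix on a finite set $\Yc$, with stationary distribution $\bar q$. Let $\omega_y$, $y\in\Yc$, be finitely valued random variables. The \emph{premium function} $h=h[\omega]$ is the solution of
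\begin{equation}\label{premium}
h(y)=\alpha\,\rho\big(\omega_{y'}+h(y')\big),\qquad y\in\Yc,
\end{equation}
where we first draw $y'\sim Q_y$ and then $\omega_{y'}$. The right-hand side is an $\alpha$-contraction in the maximum norm, so $h$ is well defined. We have $h[t\omega]=t\,h[\omega]$ for $t\ge0$. By Lemma \ref{l:basic}, for any couplings of $\omega_y$ and $\omega'_y$,
\begin{equation}\label{h-lip}
\|h[\omega]-h[\omega']\|_\infty\le\frac N{1-\alpha}\max_y\Eb|\omega_y-\omega_y'|.
\end{equation}
We write $\|h\|^2=\sum_y\bar q_yh(y)^2$ and $\|\omega\|^2=\sum_y\bar q_y\Eb\,\omega_y^2$.

Centered noise increases a convex risk, as observed for value estimates in \cite[Remark 4.1]{PR26}. The next lemma shows how large the accumulated effect can be.

\begin{lemma}\label{l:hidden}
For every $\varGamma\in[1,\varGamma_*)$, there is a system $(Q,\omega)$ such that $\Eb\,\omega_y=0$ for all $y$, $\|\omega\|>0$, and
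\[
\|h\|^2+\|\omega\|^2>\varGamma^2\|\omega\|^2.
\]
\end{lemma}
\begin{proof}
Take $Z$ and $k$ from Lemma \ref{l:basic}. If $\alpha K\le1$, let $\Yc$ be a single point and $\omega=Z-1$. Then $h=\alpha(k-1)/(1-\alpha)$ and $\|\omega\|^2=k-1$, and it suffices to let $k\to K$. (The first two expressions in \eqref{gamma} agree at $\alpha=1/K$.)

If $\alpha K>1$, choose $Z$ so that $r=1/(\alpha k)<1$, and fix positive integers $n$ and $J$. The states are the pairs $(l,x)$ reachable from $(0,1)$ by the following rules:
\begin{itemize}
\item At a level $l<n$, the state $(l,x)$ moves to $(l+1,xZ')$, where $Z'$ is a new copy of $Z$;
\item At a level $n\le l\le n+J$, it moves to $(l+1,x)$;
\item At the level $n+J+1$, it stays in place or returns to $(0,1)$, with equal probabilities.
\end{itemize}
This chain is irreducible and aperiodic. We set $\omega_{(n+j,x)}=r^jx(Z-1)$ for $1\le j\le J$, and $\omega_y=0$ at all other states.

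Since $\rho(X)\ge\Eb X$, the right-hand side of \eqref{premium} preserves nonnegativity, and so $h\ge0$. For $0\le j<J$, equation \eqref{premium} reads
\[
h(n+j,x)=\alpha\big[r^{j+1}x(k-1)+h(n+j+1,x)\big].
\]
Backward induction from $j=J$, with $\alpha kr=1$, gives
\[
h(n+j,x)\ge(1-k^{j-J})\,r^jx,\qquad 0\le j\le J.
\]
For $l<n$ we have $h(l,x)=\alpha\rho\big(h(l+1,xZ)\big)$. By monotonicity and $\rho(Z)=k$,
\[
h(l,x)\ge(1-k^{-J})(\alpha k)^{n-l}x,\qquad 0\le l\le n.
\]

The levels $0,\dots,n+J$ have equal stationary probabilities, and the conditional mean of $x^2$ at level $l$ is $k^{\min(l,n)}$. With $S=\sum_{j\ge1}r^{2j}=1/(\alpha^2k^2-1)$, we get
\[
\liminf_{J\to\infty}\frac{\|h\|^2}{\|\omega\|^2}
\ge\frac{\sum_{l=0}^n(\alpha k)^{2(n-l)}k^l+k^nS}{(k-1)k^nS}
=\frac{1+(\alpha^2k^2-1)\sum_{l=0}^n(\alpha^2k)^l}{k-1}.
\]
Let $k\to K$, and then $n\to\infty$. The limit is $\alpha^2K/(1-\alpha^2K)$ if $\alpha^2K<1$, and it is infinite otherwise. In both cases it equals $\varGamma_*^2-1$.
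\end{proof}

The construction explains both thresholds in \eqref{gamma}. The hidden costs have summable squares when $\alpha K>1$. Each of the preceding random transitions multiplies the mean square of the resulting premium by $\alpha^2K$.

\subsection{Models with Rare Shocks}

Fix $\bar p\in(0,1)$, and let $\Zc=\{(p_1,p_2):0<p_2<p_1<\bar p\}$. A point $z\in\Zc$ describes a \emph{shock} $b\in\{0,1,2\}$, with $\Pb\{b\ge1\}=p_1$ and $\Pb\{b=2\}=p_2$. By \eqref{spectral}, the risk of this shock is
\[
G(z)=g(p_1)+g(p_2).
\]
Let $Q$ be as above, and let $\nu_y$, $y\in\Yc$, be finitely supported distributions on $\Zc$. The corresponding \emph{shock model} has states $(y,b,z)$, with $z$ in the support of $\nu_y$. The cost of a state is $b$. To generate a successor, we draw $y'\sim Q_y$, then $z'\sim\nu_{y'}$, and, independently, a shock $b'$ with the law described by the current $z$.

This chain is irreducible and aperiodic. Under its stationary distribution, $y\sim\bar q$, and the conditional law of $z$ given $(y,b)$ is $\nu_y$. For a reference level $G_0$, we define
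\[
R(z)=G(z)-G_0,\qquad u_0(y,b,z)=b+\frac{\alpha G_0}{1-\alpha}.
\]

\begin{lemma}\label{l:shock}
\textup{(i)} Let $\bar h$ be the premium function of the hidden costs $R(z)$, $z\sim\nu_y$, and let $\bar R$ be the maximum of $|R(z)|$ over all states. Then
\[
\big\|v-u_0-\alpha(R+\bar h)\big\|_\infty\le\frac{2N\bar p\,\bar R}{(1-\alpha)^2}.
\]
\textup{(ii)} Suppose two shock models share $Q$, and their measures $\nu_y$ have the same moments up to total degree $M$, for every $y$. Then the coordinates $(y,b)$ of the entire simulation tree have the same joint law in both models. In particular, the stationary laws of $(y,b)$ agree.
\end{lemma}
\begin{proof}
(i) At a state $(y,b,z)$, let $X=\alpha(R(z')+\bar h(y'))$. Then $\rho(X)=\bar h(y)$ and $|X|\le\bar R/(1-\alpha)$. Let $\mathbf b$ and $\mathbf X$ collect the values of $b'$ and $X$ in a batch of $N$ successors. The difference $\varPsi(\mathbf b+\mathbf X)-\varPsi(\mathbf b)-\varPsi(\mathbf X)$ vanishes when $\mathbf b=0$. By \eqref{psi-lip}, its absolute value never exceeds $2\bar R/(1-\alpha)$. Since $\Pb\{\mathbf b\ne0\}\le N\bar p$,
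\[
\big|\rho(b'+X)-G_0-R(z)-\bar h(y)\big|\le\frac{2N\bar p\,\bar R}{1-\alpha}.
\]
Thus $u_0+\alpha(R+\bar h)$ satisfies \eqref{bellman} up to a residual of at most this size. The assertion follows, because the right-hand side of \eqref{bellman} is an $\alpha$-contraction in the maximum norm.

(ii) The law of $(y,b)$ at the root depends only on $Q$ and the first moments of the measures $\nu_y$. The remaining $y$-coordinates are generated by $Q$. Given all these variables, the $z$-coordinates of the nodes are independent, with laws $\nu_y$. Each of them affects only the shocks of the $M$ children of its node. The probability of any pattern of these $M$ shocks is the $\nu_y$-integral of a polynomial of degree at most $M$, so it is the same in both models.
\end{proof}

In all constructions below, we take $(Q,\omega)$ and $h=h[\omega]$ from Lemma \ref{l:hidden} and use the two features $u_0$ and $h$. They are linearly independent, because $u_0$ varies with $b$, while $h\ne0$ depends only on $y$. Neither the features nor the costs involve $z$.

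\subsection{Fewer Than $2d$ Successors}

We now construct mixtures of shock laws whose moments do not reveal whether the risk $G(z)$ is constant or fluctuates. We use two standard consequences of B\'ezout's theorem \cite{Fu69}. A nonsingular complex projective plane curve is irreducible. An irreducible polynomial in two variables divides every polynomial with which it has infinitely many common zeros.

\begin{lemma}\label{l:curve}
Let $M<2d$. For every $\bar p$, there are a level $G_0$, a number $t_0>0$, and finitely supported distributions $\mu_t$ on $\Zc$, $|t|\le t_0$, with the following properties. The measure $\mu_t$ is concentrated on $\{R=t\}$, and $t\mapsto\int f\,d\mu_t$ is affine for every polynomial $f$ of degree at most $M$.
\end{lemma}
\begin{proof}
The set $G(\Zc)$ contains an interval. We choose $G_0\in G(\Zc)$ that is not a sum of two complex critical values of $g$. The complex curve $R=0$ then has no singular point. Its projective closure is also nonsingular at infinity, because the leading form of $R$ is a multiple of $p_1^d+p_2^d$, which has distinct linear factors. Hence $R$ is irreducible. Since $g'>0$ on $[0,1)$, the set $\{z\in\Zc:R(z)=0\}$ contains an arc.

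Let $W$ be the space of real polynomials of total degree at most $M$ whose degree in $p_1$ is less than $d$. If $f\in W$ vanishes on the arc, then $R$ divides $f$. This forces $f=0$, because $R$ has degree $d$ in $p_1$. We can therefore choose $n=\dim W$ points $z_1,\dots,z_n$ of the arc whose evaluation functionals form a basis of the dual space of $W$.

By moving the first coordinates, we obtain points $z_i(t)\in\Zc$, continuous in $t$, with $z_i(0)=z_i$ and $R(z_i(t))=t$. For small $|t|$, their evaluation functionals still form a basis. Thus there are unique continuous weights $a_i(t)$ such that
\[
\sum_{i=1}^na_i(t)f(z_i(t))=\frac1n\sum_{i=1}^nf(z_i)\qquad\text{for all }f\in W.
\]
The weights sum to one, because $1\in W$. They are positive for small $|t|$, because $a_i(0)=1/n$. We let $\mu_t$ assign the mass $a_i(t)$ to $z_i(t)$.

Finally, let $f$ have degree at most $M$. Division by $R$ with respect to $p_1$ does not increase total degrees. It gives $f=f_0+Rf_1$, with $f_0\in W$ and $\deg f_1\le M-d$. Since $M-d<d$, we also have $f_1\in W$. Therefore
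\[
\int f\,d\mu_t=\int f_0\,d\mu_t+t\int f_1\,d\mu_t=\int f_0\,d\mu_0+t\int f_1\,d\mu_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{t:main}(i)]
Fix $\varGamma\in[1,\varGamma_*)$ and a system from Lemma \ref{l:hidden}. For $0<t\le t_0/\max|\omega|$, consider two shock models:
\[
\text{model 0:}\quad\nu_y=\mu_0,\qquad\qquad\text{model 1:}\quad\nu_y=\Eb\,\mu_{t\omega_y}.
\]
Denote their values by $v^0,v^1$ and their approximation errors by $\eps_0,\eps_1$. Since $\Eb\,\omega_y=0$, Lemma \ref{l:curve} shows that the moments up to degree $M$ agree. By Lemma \ref{l:shock}(ii), the two models produce identically distributed observations.

In model 0 we have $R=0$, so $v^0=u_0$ and $\eps_0=0$. In model 1, the hidden cost $R(z)$ is distributed as $t\omega_y$, and $\bar h=th$. Put $e=2N\bar p\max|\omega|/(1-\alpha)^2$. The function $u_0+\alpha th$ is in the span of the features, and $R$ is orthogonal to all functions of $(y,b)$. Lemma \ref{l:shock}(i) yields
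\[
\eps_1\le t\big(\alpha\|\omega\|+e\big),\qquad
\|v^1-u_0\|\ge t\Big(\alpha\sqrt{\|h\|^2+\|\omega\|^2}-e\Big).
\]
If $\bar p$ is small enough, there is a constant $a_0>0$, independent of $t$, such that
\begin{equation}\label{gap}
\|v^1-u_0\|\ge\varGamma\eps_1+a_0t.
\end{equation}

A method with a finite factor satisfies $\|\hat v_T-u_0\|\to0$ in probability in model 0. This random variable has the same law in model 1. Hence, in model 1, the error converges in probability to $\|v^1-u_0\|>\varGamma\eps_1$.
\end{proof}

\begin{remark}
If $M\ge2N$, two independent batches give an unbiased estimate of the squared residual of \eqref{bellman}; this is double sampling \cite{Ba95}. A model in which $u_0$ is the value function can then be distinguished from one in which it is not. For $d=N$, the restriction $M<2d$ is therefore the best possible for a pair of models of the above kind.
\end{remark}

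\subsection{Any Fixed Number of Successors}

When the variance of the hidden costs can be measured, we give it to both models. In one of them we concentrate it on very rare events, where it generates almost no premium.

\begin{lemma}\label{l:line}
Let $X$ be finitely valued with $\Eb X=0$, and let $M\ge2$ and $\eta>0$. There are finitely valued centered variables $X_0$ and $X_1$ that have the same moments up to order $M$ and satisfy $\Eb|X_0|\le\eta$ and, under a suitable coupling, $\Eb(X_1-X)^2\le\eta^2$.
\end{lemma}
\begin{proof}
Let $\pi_1$ be the law of $X$. For a large number $A$, let $\pi_0$ assign the mass $\Eb X^2/(2A^2)$ to each of $\pm A$, and the remaining mass to $0$. Then $\pi_1-\pi_0$ annihilates all polynomials of degree at most two. We fix $A$ so that $\int|x|\,d\pi_0=\Eb X^2/A\le\eta/2$.

Let $f_0,\dots,f_M$ be the Lagrange basis polynomials for the nodes $0,\dots,M$. Let $\zeta$ be the signed measure that has the mass
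\[
\int f_j(x/A')\,d(\pi_1-\pi_0)(x)
\]
at the point $jA'$, for $j=0,\dots,M$. By the interpolation formula, $\zeta$ and $\pi_1-\pi_0$ have the same moments up to order $M$. The same is then true of the positive measures $\pi_0+\zeta^+$ and $\pi_1+\zeta^-$. We divide them by their common mass and subtract their common mean, to obtain the laws of $X_0$ and $X_1$.

As $A'\to\infty$, the masses of $\zeta$ are $O(A'^{-3})$. The absolute moments of $|\zeta|$ of orders $0$, $1$, and $2$ thus tend to zero, which gives both estimates for large $A'$.
\end{proof}

Fix $z^0=(p_1^0,p_2^0)\in\Zc$, and set $G_0=G(z^0)$. For centered hidden costs $\xi=(\xi_y)$ and a small $t>0$, let $\mathcal M(t,\xi)$ be the shock model in which $\nu_y$ is the law of
\[
z=\big(p_1^0+t\xi_y/g'(p_1^0),\ p_2^0\big).
\]
We regard the realized value of $\xi$ as a function of the state. Since $R(z)=t\xi+O(t^2)$, Lemma \ref{l:shock}(i) and \eqref{h-lip} give
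\begin{equation}\label{expansion}
\big\|v-u_0-\alpha t(\xi+h[\xi])\big\|_\infty\le\frac{2N\bar p\max|\xi|}{(1-\alpha)^2}\,t+O(t^2).
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem \ref{t:main}(ii)]
Take a system from Lemma \ref{l:hidden}. Apply Lemma \ref{l:line} to each $\omega_y$, obtaining hidden costs $\xi^0$ and $\xi^1$. By Lemma \ref{l:shock}(ii), the models $\mathcal M(t,\xi^0)$ and $\mathcal M(t,\xi^1)$ produce identically distributed observations. We have $\|\xi^0\|=\|\xi^1\|=\|\omega\|+O(\eta)$, and \eqref{h-lip} gives $h[\xi^i]=ih+O(\eta)$ for $i=0,1$.

We choose first $\eta$, then $\bar p$, and then $t$ small, and write $o(1)$ for terms that can be made arbitrarily small in this way. By \eqref{expansion},
\[
v^i=u_0+\alpha t\big(\xi^i+ih+o(1)\big),\qquad \eps_i\le\alpha t\big(\|\omega\|+o(1)\big),\qquad i=0,1.
\]
Write the estimate as $\hat v_T=u_0+\alpha tf$, where $f$ is a function of $(y,b)$. At least one of $\|f\|$ and $\|f-h\|$ is at least $\|h\|/2$, and $f$ has the same law in both models. Hence, for some $i$ and infinitely many $T$, we have $\|f-ih\|\ge\|h\|/2$ with probability at least $1/2$ in model $i$. Since $\xi^i$ is orthogonal to functions of $(y,b)$, on this event
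\[
\|\hat v_T-v^i\|\ge\alpha t\Big(\sqrt{\|\omega\|^2+\|h\|^2/4}-o(1)\Big).
\]
Thus $\varGamma_M^2\ge1+\|h\|^2/(4\|\omega\|^2)$. By Lemma \ref{l:hidden}, $\varGamma_M^2\ge1+(\varGamma_*^2-1)/4$.
\end{proof}

\subsection{Finite Samples and Observable States}

A method that sees the identities of the states can eventually learn any fixed model. This does not help if its guarantee must be independent of the number of states, as \eqref{oracle} is. Moreover, for every $M$, a factor below $\varGamma_*$ entails a much larger statistical error than that in \eqref{oracle}.

\begin{theorem}\label{t:finite}
Let $M\ge N$ and $1\le\varGamma<\varGamma_*$. Allow a method to know $\Xc$, $c$, and $\varPhi$, to see the state at every inspected node, and to return any function on $\Xc$. There are constants $a,B>0$ such that, for every $T\ge1$ and every method with budget $T$, some model satisfying \eqref{B} has
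\[
\Pb\big\{\|\hat v_T-v\|\ge\varGamma\eps+aT^{-1/4}\big\}\ge\tfrac14.
\]
If $M<2d$, the term $aT^{-1/4}$ can be replaced by $a$.
\end{theorem}
\begin{proof}
We first find two shock models, with the same stationary law of $(y,b)$, and a number $\eta>0$ with the following properties:
\begin{itemize}
\item In model 0 we have $R=0$, and in model 1 we have $\|v^1-u_0\|\ge\varGamma\eps_1+3\eta$;
\item For every adaptive choice of $T$ nodes, the laws of their coordinates $(y,b)$ are within total variation distance $1/3$.
\end{itemize}
If $M<2d$, the models leading to \eqref{gap} have these properties, with $\eta$ independent of $T$.

For general $M$, take $\mathcal M(t,0)$ and $\mathcal M(t,\omega)$. By \eqref{expansion}, inequality \eqref{gap} holds again, for a fixed small $\bar p$ and all small $t$. The probabilities of the shock patterns of $M$ siblings are polynomials in $z$, positive at $z^0$. Since $\Eb\,\omega_y=0$, their averages differ by $O(t^2)$ between the two models. One group of siblings therefore contributes $O(t^4)$ to the Kullback--Leibler divergence. The groups are independent given all $y$-coordinates, and at most $T$ groups are inspected. By the chain rule, the total divergence is $O(Tt^4)$. If $t$ is a small multiple of $T^{-1/4}$, Pinsker's inequality gives the second property, and $\eta=a_0t/3$.

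We now make the states observable. Replace the coordinate $z$ by an index $j$, drawn uniformly from $\{1,\dots,n\}$ at each transition. The law of the next shock is $z(y,j)$, where the table $z(\cdot,\cdot)$ is filled in advance with independent draws from the measures $\nu_y$. The state space, the costs, and the features are now the same in both models and for all tables.

Let $n\to\infty$, with $T$ fixed. The empirical distributions in the table converge in probability to $\nu_y$. Hence the stationary law of $(y,b)$, the error $\eps_1$, and the distance $\|v^1-u_0\|$ converge to their original values. In model 0 we still have $v=u_0$ exactly. The probability that an index appears at two inspected nodes is at most $T^2/n$. Until this happens, every node uses a new table entry, just as in the original shock model. Averaged over the tables, the observations are therefore within distance $1/3+o(1)$, uniformly over all methods.

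Let $\mathcal E$ be the event that $\hat v_T$ is within $3\eta/2$ of $u_0$, in the $L^2$ norm of the original law of $(y,b)$ and a uniform $j$. Then $\Pb_0(\mathcal E^c)+\Pb_1(\mathcal E)\ge2/3-o(1)$. Outside a set of tables of probability $o(1)$, the error is at least $\varGamma\eps+\eta$ on $\mathcal E^c$ in model 0, and on $\mathcal E$ in model 1. For large $n$, one of the remaining tables thus gives this error with probability at least $1/4$.

It remains to verify \eqref{B}. The costs are at most 2. After discarding another set of tables of probability $o(1)$, the matrix $\varSigma$ is close to a fixed nonsingular matrix. Finally, for $l\ge1$, the law of the state after $l+1$ steps is the image of the law of $y$ after $l$ steps under a fixed Markov kernel. The mixing sum is therefore bounded in terms of $Q$ alone.
\end{proof}

\section{Batches of Size Two}
\label{s:example}

The experiments in \cite{RY23} use the maximum of $N=2$ successors, for which $K=4/3$ and $d=2$. The contraction condition of that paper holds for all chains when $\alpha\le1/\sqrt2$. For $M\in\{2,3\}$, our results give the complete worst-case picture. The one-step scheme is suboptimal for $\alpha<3/4$ and optimal for $3/4\le\alpha<\sqrt3/2$. For $\alpha\ge\sqrt3/2$, no method has a finite factor.

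For discount factors near one, we can mix the maximum with the mean. By \eqref{K-max}, $K=1+\lambda^2/3$. The following table shows the results for $\alpha=0.99$.

\begin{center}
\begin{tabular}{lcccc}
\toprule
Weight $\lambda$ of the maximum & 0.02 & 0.1 & 0.2 & 0.25\\
\midrule
Factor of the one-step scheme & 7.11 & 7.75 & 12.10 & $\infty$\\
Optimal factor $\varGamma_*$ & 1.52 & 5.80 & 12.10 & $\infty$\\
Optimal parameter $\beta_*$ & 0.977 & 0.663 & 0 & --\\
\bottomrule
\end{tabular}
\end{center}

As $\alpha\to1$, the optimal factor stays bounded only if $\lambda=O(1-\alpha)$. It is finite exactly when $\lambda<\sqrt{3(1-\alpha^2)}/\alpha$.

These are worst-case statements about policy evaluation. They do not contradict the good performance of the risk-averse policies on the navigation instances of \cite{RY23}.

\section{Conclusion}

For spectral mini-batch mappings, finite ergodic chains, and linear features, we have established the following:
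\begin{itemize}
\item With $N\le M<2d$ successors per simulated state, the optimal amplification of the feature error is exactly \eqref{gamma};
\item When this factor is finite, it is attained by least squares with multi-step targets, and one-step targets suffice precisely when $\alpha K\ge1$;
\item For every fixed $M\ge N$, risk aversion makes the optimal factor larger than its risk-neutral value $1$, and the factor is infinite when $\alpha^2K\ge1$;
\item Additional successors gain at most a factor of two, and any gain entails a worst-case statistical error of order at least $T^{-1/4}$.
\end{itemize}
We have not determined $\varGamma_M$ exactly when $M\ge2d$ and $\alpha^2K<1$, nor the optimal factor for mini-batch mappings that are not given by weighted order statistics.

\end{document}
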